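# Optimal Quantum Estimation of Log-Concave Normalizing Constants from Local Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f(x)=\sum_{a=1}^R\psi_a(x_{S_a})$ be smooth and strongly convex on $\mathbb R^d$, where each clause reads at most $k$ coordinates and each coordinate is read by boundedly many clauses. Liu, Wang, and Ji recently used this structure to speed up quantum sampling from $e^{-f}$. We ask what it does for the normalizing constant $\int e^{-f}$, and determine the query complexity up to polylogarithmic factors for every fixed condition number $\kappa\ge2$.

For relative error $\varepsilon$, the quantum complexity is $\widetilde\Theta(d\,\varepsilon^{-k/(k+2)})$ clause queries, whereas the classical complexity is $\widetilde\Theta(d\,(d/\varepsilon^2)^{k/(k+4)})$. With queries to $f$ and $\nabla f$ only, the quantum complexity is $\widetilde\Theta(\varepsilon^{-k/(k+2)})$, which is *polylogarithmic in the dimension*. Classical algorithms need $\Omega(d^{k/(k+4)})$ such queries, so the separation is exponential. The upper bounds allow arbitrary bounded-degree interaction graphs and nonconvex clauses, and assume no smoothness beyond a Lipschitz gradient.

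## 1 Introduction

The normalizing constant $Z_f=\int_{\mathbb R^d}e^{-f(x)}\,dx$ is the marginal likelihood of a Bayesian model and the partition function of a physical one. We study its estimation when $f$ is $L$-smooth and $\lambda$-strongly convex, with condition number $\kappa=L/\lambda$. To *estimate $Z_f$* means to output $\log Z_f$ within additive error $\varepsilon\in(0,1/2)$, with probability at least $2/3$.

**Definition 1 (Global query).** A global query returns $f(x)$ or $\nabla f(x)$. Its quantum version is $|x,w\rangle\mapsto|x,w+f(x)\rangle$, and likewise for $\nabla f$.

Ge, Lee, and Lu [GLL20] proved that classical algorithms need $d^{1-o(1)}/\varepsilon^{2-o(1)}$ global queries. Childs et al. [CLL22] gave quantum algorithms whose cost is linear in $1/\varepsilon$ and polynomial in $d$. Neither work uses the structure of $f$ in its algorithms. For sampling, Liu, Wang, and Ji [LWJ26] proposed the following model.

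**Definition 2 (Local query).** The potential $f$ is *$(k,\Delta)$-local* if $f(x)=\sum_{a=1}^R\psi_a(x_{S_a})$ for known scopes $S_a\subseteq[d]$ with $1\le|S_a|\le k$, and each coordinate lies in at most $\Delta$ scopes. A local query returns $\psi_a(t)$ or $\nabla\psi_a(t)$. A quantum algorithm may query in superposition over $(a,t)$.

Their sampler uses $\widetilde O(\sqrt\kappa\,d)$ local queries, against $\widetilde O(\kappa d)$ for the classical Gibbs sampler [ALZ24]. At fixed $\kappa$ these bounds coincide, and neither depends on the arity $k$. Normalizing constants are more expensive, because annealing estimators draw samples at about $\sqrt d$ temperatures. This suggests the following question.

<center><i>Under local structure, can a quantum algorithm estimate the normalizing constant for the price of one sample?</i></center>

We show that it can, and that no classical algorithm can.

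### 1.1 Our results

Throughout, $k$ and $\Delta$ are constants. We write $O^*(\cdot)$ to suppress factors polynomial in $\kappa$ and $\log(d/\varepsilon)$, of degree depending only on $k$ and $\Delta$. As in [GLL20, LWJ26], the minimizer of $f$ is at the origin and registers hold real numbers. Operations that do not involve the oracle are free.

**Theorem 1.** *For every $(k,\Delta)$-local, $L$-smooth, $\lambda$-strongly convex $f$, a quantum algorithm estimates $Z_f$ using $O^*(\varepsilon^{-k/(k+2)})$ global queries. Alternatively, it uses $O^*(d\,\varepsilon^{-k/(k+2)})$ local queries.*

The second theorem shows that both bounds are optimal in $d$ and $\varepsilon$, and identifies the classical local complexity.

**Theorem 2.** *For the same class, a classical algorithm estimates $Z_f$ using $O^*(d\,(d/\varepsilon^2)^{k/(k+4)})$ local queries. Conversely, let $d\ge2k$ and $\varepsilon\le\varepsilon_0(k)$. Already for $\kappa=2$ and $\Delta=1$:*

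1. *every quantum algorithm needs $\Omega(d\,\varepsilon^{-k/(k+2)})$ local queries;*
2. *every classical algorithm needs $\Omega(d\,(d/\varepsilon^2)^{k/(k+4)})$ local queries.*

*The same lower bounds divided by $d$ hold for global queries.*

**Table 1.** Estimating $Z_f$ for local potentials at fixed $\kappa$, up to polylogarithmic factors. Rows marked † are obtained by combining the cited works.

| Method | Type | Global queries | Local queries |
|---|---|---|---|
| Multilevel Langevin [GLL20] | classical | $d^{4/3}/\varepsilon^2$ | $d^{7/3}/\varepsilon^2$ |
| Annealed Gibbs sampler† [SVV09, ALZ24] | classical | – | $d^2/\varepsilon^2$ |
| **This work** | classical | $\Omega((d/\varepsilon^2)^{k/(k+4)})$ | $\Theta(d\,(d/\varepsilon^2)^{k/(k+4)})$ |
| Quantum multilevel Langevin [CLL22] | quantum | $d^{4/3}/\varepsilon$ | $d^{7/3}/\varepsilon$ |
| Annealed Gibbs walk† [CH23, LWJ26] | quantum | – | $d^{5/4}/\varepsilon$ |
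| **This work** | quantum | $\Theta(\varepsilon^{-k/(k+2)})$ | $\Theta(d\,\varepsilon^{-k/(k+2)})$ |

**Applications.** The theorems apply to marginal likelihoods in the model classes discussed in [LWJ26], including latent Gaussian fields with log-concave likelihoods and generalized linear models with sparse rows and columns. For the class of well-conditioned pairwise fields, the local complexities are $\widetilde\Theta(d/\sqrt\varepsilon)$ quantumly and $\widetilde\Theta(d^{4/3}/\varepsilon^{2/3})$ classically. The interactions need not be weak, and the interaction graph may be an expander.

### 1.2 Techniques

Quantum algorithms for partition functions and volumes follow an annealing schedule [CLL22, CH23, CAG26, Zha26]. Faster samplers, such as the subpolynomial-query sampler of [Ope26], lower the cost of a sample but do not shorten the schedule. Our quantum algorithm runs no schedule and never prepares a quantum sample of the target.

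As in optimal numerical integration [Bak59, Nov01], we first learn each clause to accuracy $\delta$ on a grid and then estimate a correction. If the scopes are disjoint, the correction is a sum of separate terms. These can be accumulated in one phase by known methods [GAW19, OWY25]. The difficulty is the interacting case, where $\log Z_f$ is a nonlinear function of all clauses together. We handle it in three steps.

First, we smooth $e^{-f}$ slightly and apply a cluster expansion [KP86]. This writes $\log Z_f$ as the log-partition function $\Psi(\vartheta)$ of a known exponential family. Each entry of the unknown parameter $\vartheta$ depends on a few clause values.

Second, we construct a nearly unbiased estimator $W(\vartheta+\xi)$ of $\Psi(\vartheta)-\Psi(0)$ from one observation with Gaussian noise $\xi$. It is the Rao–Blackwellization of a Gibbs sampler run with the penalty method of Ceperley and Dewing [CD99]. Its gradient estimates $\nabla\Psi$, a vector of expectations of bounded functions. Unbiased estimators of a function of a Gaussian mean are unique, and a quantitative form of this fact shows that $W$ has small sensitivity to the data near each coordinate.

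Third, we compute the mean of $W$, although its variance may grow linearly with $d$. We keep one realization of $\xi$ in superposition, evaluate smoothed versions of $W$ at several noise levels, and add the results in the phase so that the noise cancels. The weights are those of Richardson extrapolation, which is also used in error mitigation [TBG17]. Here the cancellation occurs before measurement, so the cost depends on the largest sensitivity and not on the variance.

The lower bounds use the product construction of [GLL20]. The classical one is essentially their argument with the arity held fixed.

### 1.3 Discussion

Our results concern query complexity. We do not give efficient circuits for the known functions that the algorithm applies, and finding such circuits is the main open problem. We have also not optimized the dependence on $\kappa$, so earlier algorithms can be better when $\kappa$ is polynomially large in $d$.

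## 2 Preliminaries

Rescale so that $\lambda=1$ and $L=\kappa$. Put $\pi=e^{-f}/Z_f$ and $\ell=\lceil\log_2(4d\kappa/\varepsilon)\rceil$. The letters $c,C$ denote positive constants depending only on $k$ and $\Delta$. It suffices to achieve error $C\varepsilon$. Vectors and tensors carry the Euclidean norm, and a subscript $I$ restricts their indices to $I$.

**Lemma 3 (Entropy contraction [ALZ24]).** *Partition the coordinates into $\chi$ blocks. Let $\nu\propto e^{-V}$, where $V$ is a smooth strongly convex function of condition number $K$ plus a sum of convex functions of single blocks. Then*
$$\operatorname{Ent}_\nu(u)\le K\sum_{j=1}^\chi\mathbb E_\nu\operatorname{Ent}_j(u)$$
*for bounded $u\ge0$, where $\operatorname{Ent}_j$ is the entropy under the conditional law of block $j$.*

Thus one step of the random-scan Gibbs sampler contracts relative entropy by $1-1/(K\chi)$. Linearization gives the same inequality with variances in place of entropies.

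We use two standard extensions. The inequality survives restriction to a box $\prod_mQ_m$: add $s\sum_m\operatorname{dist}(x_m,Q_m)$ to $V$ and let $s\to\infty$. Changing $V$ by at most $b$ uniformly multiplies $K$ by at most $e^{2b}$ [HS87].

For functions of a standard Gaussian vector $\xi$, let $\|\cdot\|_p$ be the $L^p$ norm and let
$$P_\rho u(\xi)=\mathbb E_{\xi'}\,u\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big).$$
We use the following facts [Jan97].

- $P_\rho$ multiplies the degree-$j$ Hermite component by $\rho^j$, and $\nabla P_\rho=\rho P_\rho\nabla$.
- If $u$ has pure Hermite degree $j$, then $\|\nabla^su\|_2^2=s!\binom js\|u\|_2^2$.
- Hypercontractivity: $\|P_\rho u\|_p\le\|u\|_2$ for $p\ge2$ and $\rho^2\le1/(p-1)$, also for vector-valued $u$.
- If $w(\theta)=\mathbb EW(\theta+\xi)$, the degree-$j$ component of $W(\theta+\cdot)$ has squared norm $\|\nabla^jw(\theta)\|^2/j!$.

## 3 Quantum estimation of the normalizing constant

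Section 3.1 reduces the problem to a known exponential family with an unknown parameter. Section 3.2 evaluates its log-partition function. The proofs are in Appendix B.

### 3.1 Reduction to a local exponential family

**Centering.** Let $B=C\sqrt\ell$ with $C$ large. Call $z\in\mathbb R^d$ *good* if $\|z-\mathbb E_\pi X\|_\infty\le B/3$ and $\|\nabla f(z)\|_\infty\le\kappa B$.

**Lemma 4 (Finding a center).** *With $O^*(1)$ classical global gradient queries, one can output a point that is good with probability at least $0.99$.*

Fix a good $z$, and put $Q=z+[-B,B]^d$ and $Q^+=z+[-2B,2B]^d$. The given clauses need not be individually smooth, so we replace them by canonical ones. Let $\mathcal T$ be the family of nonempty subsets of scopes, and set
$$f_T(x_T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(x_U,z_{-U}).$$
This sum vanishes when $T$ lies in no scope, so Möbius inversion gives $f=f(z)+\sum_{T\in\mathcal T}f_T$. Each coordinate lies in $O(1)$ members of $\mathcal T$. Each $f_T$ is $2^k\kappa$-smooth, and its gradient at $z$ is $\partial_mf(z)$ if $T=\{m\}$ and zero otherwise. Hence
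$$\|\nabla f_T\|\le C\kappa B\quad\text{and}\quad|\partial_mf|\le C\kappa B\qquad\text{on }Q^+.\tag{1}$$

A *round* evaluates every $f_T$ at one point of $Q^+$, with the points chosen separately for different $T$. It costs $O(d)$ local queries. Quantumly, it also costs few global queries.

**Lemma 5 (Rounds from global queries).** *There is a unitary using $O(\ell+\log(1/\eta))$ global evaluation queries that, controlled on the points of a round, outputs a superposition of lists of values. Except on a part of squared norm at most $\eta$, every listed value is correct within $\eta$.*

**Lemma 6 (Surrogate).** *Let $0<\delta\le1$. From $f(z)$ and $O^*(\delta^{-k/2})$ rounds, answered within $\delta/4$, one can construct a $\kappa$-smooth, $1$-strongly convex $g$ with the same scopes as $f$. It satisfies (1) and $g(z)=f(z)$, and the residuals $r_T=f_T-g_T$ obey $|r_T|\le\delta$ on $Q^+$.*

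**Linearizing the residual.** For $G:Q\to\mathbb R$ and $\Phi:Q\to\mathbb R^n$, write
$$\Psi(\theta)=\log\int_Qe^{-G(y)+\langle\theta,\Phi(y)\rangle}\,dy,$$
and let $\nu_\theta$ be the corresponding probability measure on $Q$.

**Proposition 7 (Linearization).** *There is $\Upsilon=O^*(1)$ with the following property. Let $0<\beta\le1$ and $\delta=\beta/\Upsilon$. From $z$ and $g$ alone one can define $G$, $\Phi$, positive numbers $b_1,\dots,b_n$, and sets $I_1,\dots,I_d$ covering $[n]$, such that the following hold for a vector $\vartheta\in\mathbb R^n$.*

**(a)** *$\log n=O(\ell^2)$. Each $i$ lies in at most $k\ell$ sets $I_m$, and $\Phi_i$ depends on $y_m$ only if $i\in I_m$.*

**(b)** *$\|b_{I_m}\|\le1$, $|\vartheta_i|\le b_i$, and $|\Phi_i|\le\beta b_i$.*

**(c)** *$\vartheta_i/b_i$ is a product of at most $\ell$ factors $(e^{-r_T(x)}-1)/(2\delta)$, with $T$ and $x$ known. For each such factor, $i\in I_m$ for all $m\in T$.*

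**(d)** *$|\Psi(\vartheta)-\log Z_f|\le\varepsilon$.*

**(e)** *Let $t\in[0,1]$ and $\|\theta-\vartheta\|\le d^{-1/2}$. On $Q$, the potential $G-t\langle\theta,\Phi\rangle$ is within $2$ of a $\kappa$-smooth, $\frac12$-strongly convex function on $\mathbb R^d$ whose partial derivatives are bounded by $C\kappa B$ on $Q$.*

### 3.2 Coherent evaluation of the log-partition function

The number $\Psi(0)$ requires no further queries. The next proposition expresses the remainder as a Gaussian mean.

**Proposition 8 (An estimator with small sensitivities).** *There is $\beta_0\in(0,1]$ with $1/\beta_0=O^*(1)$ such that, if $\beta\le\beta_0$, one can define $W:\mathbb R^n\to\mathbb R$ without knowing $\vartheta$ so that $H(\xi)=W(\vartheta+\xi)$ satisfies*
$$\|H\|_2\le3d,\qquad|\mathbb EH-\Psi(\vartheta)+\Psi(0)|\le\varepsilon,\qquad\max_m\|\nabla_{I_m}P_{1/2}H\|_2\le\beta+\varepsilon.$$

The final step estimates such a mean at a cost governed by the last quantity.

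**Theorem 9 (Coherent extrapolation).** *Let $\vartheta$, $b$ and the sets $I_m$ satisfy (b) and (c). Let $W$ be known, and suppose that $H=W(\vartheta+\cdot)$ satisfies $\|H\|_2\le3d$ and $\max_m\|\nabla_{I_m}P_{1/2}H\|_2\le\Lambda$, where $\varepsilon\le\Lambda\le2$. Then a quantum algorithm estimates $\mathbb EH$ within $\varepsilon$, with probability at least $0.9$, using $\ell^{O(1)}\Lambda/\varepsilon$ rounds.*

Altogether the algorithm uses $O^*(\beta^{-k/2}+\beta/\varepsilon)$ rounds. Balancing the two terms gives Theorem 1.

## A Algorithm details

**Algorithm 1: QPhase$(\Lambda')$.** This approximately applies $\operatorname{diag}(1,e^{i\mathbb EH/\Lambda'})$ to a control qubit. The numbers $p,\rho_j,c_j$ are defined in B.4.

1. Prepare $\Omega\in L^2(\mathbb R^n)$, the square root of the standard Gaussian density.
2. For $j=\pm1,\dots,\pm p$:
   - translate the register by $\vartheta/\rho_j$, using (6);
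   - if the control is $1$, multiply by $\exp(ic_jP_{\rho_j}W/\Lambda')$;
   - undo the translation.
3. Discard the register.

**Algorithm 2: QNormalize$(\varepsilon)$.**

1. Set $\beta=\min\{\beta_0,\varepsilon^{2/(k+2)}\}$ and $\delta=\beta/\Upsilon$.
2. Find $z$ by Lemma 4 and $g$ by Lemma 6.
3. Define $G,\Phi,W$ by Propositions 7 and 8.
4. Estimate $\mathbb EH$ by phase estimation with Algorithm 1, and add $\Psi(0)$.

## B Proof details

### B.1 Center, rounds, and surrogate

**Proof of Lemma 4.** For $X\sim\pi$, strong log-concavity makes $X_m-\mathbb EX_m$ subgaussian with variance proxy $1$. Integrating the inequality $e^{-f(x-te_m)}\ge e^{-f(x)+t\partial_mf(x)-\kappa t^2/2}$ gives $\mathbb Ee^{t\partial_mf(X)}\le e^{\kappa t^2/2}$. Hence $X$ is good with probability $0.999$, and it suffices to sample $\pi$ approximately.

Color the coordinates with $k\Delta$ colors so that no scope repeats a color. Run the Gibbs sampler on the color classes, starting from $N(0,I/\kappa)$. The initial density is at most $\kappa^{d/2}\pi$, so by Lemma 3, $O(\kappa\ell)$ steps give total variation error $0.001$. Every iterate obeys the same density bound. By Gaussian concentration, all iterates have norm $2^{O(\ell)}$ with probability $0.999$.

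Coordinates of one color are conditionally independent. One global gradient query evaluates the derivative of each of their conditional potentials at a separately chosen point. It therefore remains to sample one such potential $\phi$ with $O^*(1)$ derivative evaluations.

Gradient descent finds $u_0$ with $|\phi'(u_0)|\le1$ in $O(\kappa\ell)$ steps. Propose $u\sim N(u_0-\phi'(u_0),1)$ and accept with probability
$$\exp\Big(-\int_{u_0}^u\big[\phi'(s)-\phi'(u_0)-(s-u_0)\big]\,ds\Big).$$
An accepted proposal has density proportional to $e^{-\phi}$. The integrand has the sign of $s-u_0$ and modulus at most $\kappa|s-u_0|$, so a trial succeeds with probability at least $c/\sqrt\kappa$.

Acceptance is the event that a Poisson process, with this modulus as its intensity, has no points between $u_0$ and $u$. Thinning decides this event using a Poisson number of derivative evaluations with mean $\kappa(u-u_0)^2$. By Gaussian, Poisson and geometric tail bounds, all updates finish within $O^*(1)$ evaluations with probability $0.999$. ∎

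**Proof of Lemma 5.** We combine coloring [CPR74] with phase kickback [Jor05]. Let $x^T$ be the point requested for $T$. It suffices to find
$$v_{T,U}=f(x^T_U,z_{-U})-f(z)\qquad\text{for }\emptyset\ne U\subseteq T.$$
Color the pairs $(T,U)$ with $O(1)$ colors so that no scope meets the sets $U$ of two pairs of one color.

Fix a color and take a bit $\sigma_{T,U}$ for each of its pairs. Let $x(\sigma)$ equal $x^T$ on $U$ whenever $\sigma_{T,U}=1$, and equal $z$ elsewhere. Then
$$f(x(\sigma))=f(z)+\sum\sigma_{T,U}\,v_{T,U}.$$
For any real $s$, two global queries thus apply $\operatorname{diag}(1,e^{isv_{T,U}})$ to all these qubits at once, up to a global phase.

By (1), $|v_{T,U}|\le C\kappa B^2$. Run phase estimation for all pairs in parallel with $O(\ell+\log(1/\eta))$ bits. Each estimate is then within $2^{-k}\eta$, except with probability $c\eta/d$. ∎

**Proof of Lemma 6.** Evaluate each $f_T$ on a grid of spacing $c\sqrt{\delta/\kappa}$ in the projection of $Q^+$ onto $T$. This takes $O^*(\delta^{-k/2})$ rounds.

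Choose any $\kappa$-smooth, $1$-strongly convex $g$ with the given scopes such that $g(z)=f(z)$, $\|\nabla g(z)\|_\infty\le\kappa B$, and each $g_T$ matches the answers within $\delta/4$. Such a function exists because $f$ is one, and it satisfies (1) for the same reason as $f$.

Each $r_T$ is $2^{k+1}\kappa$-smooth and has modulus at most $\delta/2$ on the grid. It differs from its multilinear interpolant by at most $C\kappa\cdot c^2\delta/\kappa\le\delta/2$. ∎

### B.2 Linearization

**Proof of Proposition 7.**

*Smoothing.* Let $h=c/(\kappa B)\le1$. Let $v$ have independent coordinates with density proportional to $e^{-s^2/2}$ on $[-h,h]$. This density is at most $1/h$. Define
$$e^{-F(y)}=\mathbb E_ve^{-f(y+v)},\qquad e^{-G(y)}=\mathbb E_ve^{-g(y+v)}.$$
The function $f(y+v)+\|v\|^2/2-\|y\|^2/4$ is jointly convex, so Prékopa's theorem shows that $F$ is $\frac12$-strongly convex. The function $e^{\kappa\|y\|^2/2-F(y)}$ is a mixture of log-convex functions, so $F$ is $\kappa$-smooth. On $Q$, the derivative $\partial_mF$ is an average of values of $\partial_mf$ on $Q^+$, and is therefore bounded by $C\kappa B$. The same statements hold for $G$.

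The density of $X-v$ is $e^{-F}/Z_f$. Since $z$ is good, $X-v\in Q$ with probability at least $1-\varepsilon/4$. Hence
$$\Big|\log\int_Qe^{-F}-\log Z_f\Big|\le\varepsilon/2.\tag{2}$$

Cut each side of $Q^+$ into $q=2^{O(\ell)}$ equal intervals, and let $[x]$ denote rounding to their midpoints. Define $\bar F$ like $F$, with $f(x)$ replaced by $g(x)+\sum_Tr_T([x])$. By (1), we can choose $q$ so that $|\bar F-F|\le\varepsilon/4$ on $Q$.

*Cluster expansion.* For $y\in Q$, put
$$E_T=e^{g_T(y)-g_T(y+v)},\qquad u_T=e^{-r_T([y+v])}-1.$$
Then
$$e^{g(y)-\bar F(y)}=\mathbb E_v\prod_{T\in\mathcal T}\big(1+(E_T-1)+E_Tu_T\big).\tag{3}$$

A *polymer* $\gamma$ is a nonempty subfamily of $\mathcal T$, connected under intersection, with some of its members marked. Its size $|\gamma|$ is the number of members, and its support is their union. Its weight is
$$w_\gamma(y)=\mathbb E_v\prod_{T\text{ unmarked}}(E_T-1)\prod_{T\text{ marked}}E_Tu_T.$$
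By independence, (3) is the sum of $\prod w_\gamma$ over sets of polymers with disjoint supports.

At most $C^s$ polymers of size $s$ contain a given coordinate. So there is a constant $\tau\in(0,1)$ such that
$$\sum_{\gamma:\,m\in\operatorname{supp}\gamma}(2\tau)^{|\gamma|}e^{|\operatorname{supp}\gamma|}\le1\qquad\text{for all }m.$$
Under this condition, the cluster expansion theorem ([KP86]; [FV17, Theorem 5.4]) states the following. Whenever $|w_\gamma|\le(2\tau)^{|\gamma|}$, the logarithm of the polymer sum equals $\sum_\Gamma\varphi(\Gamma)\prod_{\gamma\in\Gamma}w_\gamma$. Here $\Gamma$ ranges over *clusters*, which are finite sequences of polymers whose supports have a connected intersection graph. The coefficients $\varphi(\Gamma)\ne0$ do not depend on the weights. With $|\Gamma|$ denoting total size, they satisfy
$$\sum_{\Gamma:\,m\in\operatorname{supp}\Gamma}|\varphi(\Gamma)|(2\tau)^{|\Gamma|}\le1.\tag{4}$$

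By (1), we can choose the constant in $h$ so that $|E_T-1|\le\tau$. Set $\Upsilon=4(4B/h)^k/\tau$. Then $E_T\le2$ and $|u_T|\le2\delta\le\tau/2$, so $|w_\gamma|\le\tau^{|\gamma|}$.

Setting every $u_T$ to zero shows that the clusters without marks sum to $g-G$. The clusters with a mark therefore sum to $G-\bar F$. By (4), those with $|\Gamma|>\ell$ contribute at most $d2^{-\ell}\le\varepsilon/4$.

*Parameters and features.* Fix a cluster $\Gamma$ with $|\Gamma|\le\ell$ and $\mu\ge1$ marks. Write $\prod_{\gamma\in\Gamma}w_\gamma$ as one expectation, using an independent copy $v^{(j)}$ of $v$ for the $j$th polymer.

List the rounded values $[y_m+v^{(j)}_m]$ over all pairs $(j,m)$ for which $m$ lies in a marked member of the $j$th polymer. This list has $s\le k\mu$ independent entries. Each of its $q^s$ possible values $x$ has probability at most $(4B/h)^sq^{-s}$.

The list determines all factors $u_T$. Conditioning on it gives
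$$\prod_{\gamma\in\Gamma}w_\gamma(y)=\sum_xU_\Gamma(x)K_\Gamma(y,x),$$
where $U_\Gamma(x)\in[-1,1]$ is the product of $u_T/(2\delta)$ over the marks. The kernel $K_\Gamma$ is determined by $g$, depends on $y$ only through $\operatorname{supp}\Gamma$, and satisfies
$$|K_\Gamma(y,x)|\le\tau^{|\Gamma|-\mu}(4\delta)^\mu(4B/h)^{k\mu}q^{-s}=\beta^\mu\tau^{|\Gamma|}q^{-s}.$$

Let $[n]$ index the pairs $i=(\Gamma,x)$, and let $I_m$ consist of those with $m\in\operatorname{supp}\Gamma$. Define
$$b_i^2=|\varphi(\Gamma)|\tau^{|\Gamma|}q^{-s},\qquad\vartheta_i=b_iU_\Gamma(x),\qquad\Phi_i(y)=\varphi(\Gamma)K_\Gamma(y,x)/b_i.$$
Since $n\le(Cdq^k)^\ell$, parts (a) and (c) hold by construction. Part (b) follows from (4) and the bound on $K_\Gamma$.

The rounding and truncation errors give $|F-G+\langle\vartheta,\Phi\rangle|\le\varepsilon/2$ on $Q$. Together with (2), this proves (d). Finally, $\|\Phi\|\le\|b\|\le\sqrt d$, so the potential in (e) is within $1+\varepsilon/2$ of $(1-t)G+tF$. ∎

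### B.3 The estimator

**Proof of Proposition 8.** The Markov chain in this proof serves only to define $W$ and makes no queries. Let $\mathcal B$ be the ball of radius $d^{-1/2}$ about $\vartheta$. On it, $\|\theta\|\le2\sqrt d$. Put $J=4\ell$ and $\eta=\exp(-C\ell^4)$ with $C$ large.

*Step 1: sampling from noisy linear measurements.* Suppose that for adaptively chosen vectors $v$ we can observe $\langle\theta,v\rangle+\zeta$, with fresh $\zeta\sim N(0,1)$. Fix $t\in[0,1]$.

To update coordinate $m$ of $y\in Q$, propose $y'$ by resampling that coordinate uniformly. The log-density ratio under $\nu_{t\theta}$ is
$$D=G(y)-G(y')+\langle\theta,v\rangle,\qquad v=t\big(\Phi(y')-\Phi(y)\big).$$
Following [CD99], observe $D+\zeta$ and accept with probability $\min\{1,e^{D+\zeta-1/2}\}$. If $\phi$ is the standard normal density, the overall acceptance probability is
$$A(D)=\int\min\{\phi(s),e^D\phi(s-1)\}\,ds.$$
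The substitution $s\mapsto1-s$ gives $A(D)=e^DA(-D)$, so the step is reversible for $\nu_{t\theta}$. Also $A(D)\ge A(0)\min\{1,e^D\}$ and $A(0)>1/2$.

Now let $\theta\in\mathcal B$. By (e), each conditional density is at most $C\kappa B^2$ times the uniform density. The transition kernel therefore dominates $c/(\kappa B^2)$ times the conditional law. Consequently $O^*(1)$ repetitions simulate a Gibbs update with total variation error $\eta^2$.

Start from the uniform law on $Q$, whose relative entropy with respect to $\nu_{t\theta}$ is at most $Cd\kappa B^2$. By (e) and the extensions of Lemma 3, $N=O(d\kappa\log(1/\eta))$ exact random-scan updates give error $\eta/3$. Skip an update if its coordinate has already been updated $2N/d$ times. By a Chernoff bound, this ever happens with probability at most $\eta/3$. Since $N\eta^2\le\eta/3$, the simulated output $y$ has law within $\eta$ of $\nu_{t\theta}$.

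On every execution, each coordinate $m$ causes at most $N_*=O^*(1)$ measurements. By (a) and (b), each of their vectors is supported on $I_m$ and has norm at most $2\beta$. For every $u$,
$$\sum_v\langle v,u\rangle^2\le4\beta^2N_*\sum_m\|u_{I_m}\|^2\le4\beta^2N_*k\ell\,\|u\|^2.$$
With $\beta_0=(8N_*k\ell)^{-1/2}$, we always have $\sum_vvv^\top\preceq I/2$.

*Step 2: all measurements from one observation.* Given $Y=\theta+\xi$, set $(S,\Sigma)=(Y,I)$. To answer a request $v$, draw a fresh $\zeta\sim N(0,1)$, return
$$O=\langle v,\Sigma^{-1}S\rangle+\sqrt{1-v^\top\Sigma^{-1}v}\;\zeta,$$
and replace $(S,\Sigma)$ by $(S-Ov,\ \Sigma-vv^\top)$. This is well defined because $\Sigma$ remains at least $I/2$, and it does not use $\theta$.

Inductively, $S\sim N(\Sigma\theta,\Sigma)$ given the previous requests and answers. Indeed, this hypothesis gives $O\sim N(\langle v,\theta\rangle,1)$ and $\operatorname{Cov}(S,O)=v$. Thus $S-Ov$ is independent of $O$ and has the required mean and covariance.

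At the end, $\hat\theta=\Sigma^{-1}S$ has mean $\theta$ and covariance at most $2I$, conditionally on the trajectory of the chain. Define
$$W(Y)=\mathbb E\big[\langle\hat\theta,\Phi(y)\rangle\mid Y\big]\quad\text{with }t\text{ uniform on }[0,1],$$
$$M(Y)=\mathbb E\big[\Phi(y)\mid Y\big]\quad\text{with }t=1.$$
Then $\|M_{I_m}\|\le\beta$ pointwise. For $\theta\in\mathcal B$, Jensen's inequality gives $\mathbb EW(\theta+\xi)^2\le(\|\theta\|^2+2)d\le9d^2$.

Write $w(\theta)=\mathbb EW(\theta+\xi)$ and $\bar M(\theta)=\mathbb EM(\theta+\xi)$. We have $\nabla\Psi(\theta)=\mathbb E_{\nu_\theta}\Phi$ and $\Psi(\theta)-\Psi(0)=\int_0^1\langle\theta,\nabla\Psi(t\theta)\rangle\,dt$. By Step 1, the errors
$$e_0=w-\Psi+\Psi(0),\qquad e_i=\bar M_i-\partial_i\Psi$$
have modulus at most $4d\eta$ on $\mathcal B$. This proves the first two claims.

*Step 3: derivatives of the errors.* On $\mathcal B$, the Hermite formula bounds each order-$j$ partial derivative of $w$ or $\bar M_i$ by $3d\sqrt{j!}$. An order-$j$ partial derivative of $\Psi$ is a joint cumulant of variables bounded by $1$, so its modulus is at most $j^{2j}$. Hence all partial derivatives of the errors up to order $J+1$ are bounded on $\mathcal B$ by some $A_*=\exp(O(\ell^2))$.

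Take $s=\eta^{1/(J+1)}$, so that $Js\le d^{-1/2}$. For a multi-index $\alpha$ of order $j\le J$, the forward difference quotient at $\vartheta$ with step $s$ is an average of $\partial^\alpha e_i$ over points within $\ell_1$-distance $js$ of $\vartheta$. Therefore, for $0\le i\le n$,
$$|\partial^\alpha e_i(\vartheta)|\le(2/s)^j\,4d\eta+jsA_*\le(2^{J+2}d+JA_*)\,s\le\frac{\varepsilon}{4Jn^J}.\tag{5}$$
The last step uses $\log n=O(\ell^2)$ and the choice of $\eta$.

*Step 4: sensitivities.* Split $H=H_{\le J}+H_{>J}$ by Hermite degree. For the high part,
$$\|\nabla P_{1/2}H_{>J}\|_2^2\le\max_{j>J}j4^{-j}\cdot9d^2\le\varepsilon^2/4.$$
For the low part,
$$\|\nabla_{I_m}P_{1/2}H_{\le J}\|_2\le\Big(\sum_{j<J}\sum_{i\in I_m}\frac{\|\nabla^j\partial_iw(\vartheta)\|^2}{j!}\Big)^{1/2}.$$
Substitute $\partial_iw=\bar M_i+\partial_ie_0-e_i$ and use the triangle inequality. By Parseval's identity, the term $\bar M_i$ contributes at most $\|M_{I_m}(\vartheta+\cdot)\|_2\le\beta$. By (5), the errors contribute at most $\varepsilon/2$. Adding the high part gives $\beta+\varepsilon$. ∎

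### B.4 Coherent extrapolation

**Proof of Theorem 9.** We first analyze Algorithm 1 for any $\Lambda'\ge\Lambda$. Let $p=C\ell$ be a large integer. For $1\le|j|\le p$, put
$$\rho_j=\frac{j}{4p\sqrt{2p}},\qquad c_j=(-1)^{j+1}\binom{2p}{p+j}\Big/\binom{2p}p.$$

*The noise cancels.* The central difference of order $2p$ annihilates polynomials of smaller degree. Hence $\sum_jc_j=1$ and $\sum_jc_j\rho_j^s=0$ for $1\le s<2p$. Since $|c_j|\le1$ and $|\rho_j|\le1/4$,
$$\Big\|\sum_jc_jP_{\rho_j}H-\mathbb EH\Big\|_2\le2p\cdot4^{-2p}\cdot3d.$$
By definition,
$$(P_\rho H)(\xi)=(P_\rho W)(\xi+\vartheta/\rho).$$
So when the control is $1$, iteration $j$ multiplies the register by $\exp(ic_jP_{\rho_j}H/\Lambda')$. When the control is $0$, it does nothing. The final state in the first branch is within $6pd\,4^{-2p}/\varepsilon$ of $e^{i\mathbb EH/\Lambda'}\Omega$.

*Translations from phases.* Only the translations depend on the oracle. On $L^2(\mathbb R^n)$, define the annihilation, number and displacement operators
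$$\mathsf a_i=\partial_i+\xi_i/2,\qquad\mathsf n_i=\mathsf a_i^\dagger\mathsf a_i,\qquad D(\alpha)=\exp\sum_i\big(\alpha_i\mathsf a_i^\dagger-\bar\alpha_i\mathsf a_i\big).$$
For real $\alpha$, the operator $D(\alpha)$ translates by $2\alpha$. In general $D(\alpha)^\dagger\mathsf a_iD(\alpha)=\mathsf a_i+\alpha_i$, and $D(\alpha)D(\alpha')=D(\alpha+\alpha')$ up to a scalar phase.

Let $\omega_i=\arccos(\vartheta_i/b_i)$ and $\mathsf R=\exp(\mathrm i\sum_i\omega_i\mathsf n_i)$. Conjugation by $\mathsf R$ multiplies the $i$th argument of $D$ by $e^{\mathrm i\omega_i}$. Since $b_i(e^{\mathrm i\omega_i}+e^{-\mathrm i\omega_i})=2\vartheta_i$, translation by $\vartheta/\rho$ equals
$$\Big(\mathsf R\,D\big(\tfrac b{4\rho}\big)\,\mathsf R^{-1}\Big)\Big(\mathsf R^{-1}D\big(\tfrac b{4\rho}\big)\,\mathsf R\Big),\tag{6}$$
up to a scalar phase that cancels when the translation is undone.

Define the *loads* $\mathsf N_m=\sum_{i\in I_m}\mathsf n_i$. Consider a joint eigenstate of the $\mathsf n_i$ in which every load is at most $101p^6$. To apply $\mathsf R^{\pm1}$ to it, we need $\omega_i$ only where $\mathsf n_i\ne0$. By (c), this requires at most $101p^6\ell$ values of each $f_T$.

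We compute these values, apply the phase, and uncompute them, using $O(p^6\ell)$ rounds. On eigenstates with a larger load we do nothing. It remains to show that those eigenstates carry negligible weight.

*The loads stay small.* Consider either control branch of the ideal circuit just before a use of $\mathsf R^{\pm1}$. Up to a scalar and a power of $\mathsf R$, which commutes with the loads, the state is
$$\psi=D(\alpha)\,e^{\mathrm i\phi}\,\Omega.$$
Here $\phi$ is a partial sum of the terms $c_jP_{\rho_j}H/\Lambda'$, and $|\alpha_i|\le b_i/(2\rho_1)$. Fix $I=I_m$. By (b), $\|\alpha_I\|\le2p\sqrt{2p}$.

Factor $P_{\rho_j}=P_{1/\sqrt{2p}}\,P_{j/(2p)}\,P_{1/2}$ and put $u=\nabla_IP_{1/2}H$. For $s\ge1$, hypercontractivity gives
$$\|\nabla_I^sP_{\rho_j}H\|_{2p}\le\|\nabla^{s-1}P_{j/(2p)}u\|_2\le\sqrt{(s-1)!}\;\Lambda.$$
The second inequality holds because $|j/(2p)|\le1/2$ and $\binom r{s-1}4^{-r}\le1$ for every Hermite degree $r$. Thus $\chi(\xi)=\sum_i\alpha_i\xi_i+\mathrm i\phi(\xi)$ satisfies
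$$\|\nabla_I^s\chi\|_{2p}\le(5p^2)^s\qquad\text{for }1\le s\le p.$$

Since $\mathsf a_i(u\Omega)=(\partial_iu)\Omega$, the $p$th factorial moment of the load is
$$\big\langle\psi,\ \mathsf N_m(\mathsf N_m-1)\cdots(\mathsf N_m-p+1)\,\psi\big\rangle=\sum_{i_1,\dots,i_p\in I}\|\mathsf a_{i_1}\cdots\mathsf a_{i_p}\psi\|^2=\big\|e^{-\chi}\nabla_I^pe^\chi\big\|_2^2.$$
By Faà di Bruno's formula, $e^{-\chi}\nabla_I^pe^\chi$ is a sum over the at most $p^p$ partitions of $[p]$. Each term is a tensor product of derivatives $\nabla_I^s\chi$ whose orders add up to $p$. By Hölder's inequality, each term has $L^2$ norm at most $(5p^2)^p$.

The factorial moment is therefore at most $(25p^6)^p$, and Markov's inequality gives
$$\Pr[\mathsf N_m>101p^6]\le4^{-p}.$$
A union bound over $m$ shows that each implemented $\mathsf R^{\pm1}$ has error at most $2\sqrt d\,2^{-p}$ on the ideal state. There are $O(p)$ such operations, and their errors add. So Algorithm 1 uses $\ell^{O(1)}$ rounds and has error at most $2^{-p/2}$.

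*Phase estimation.* For any $s>0$, we obtain the phase $e^{\mathrm is\mathbb EH}$ from $\lceil s\Lambda\rceil$ calls to Algorithm 1, with $\Lambda'=\lceil s\Lambda\rceil/s$. Since $|\mathbb EH|\le3d$, phase estimation with $s=2^j/(3d)$ for $0\le j\le\log_2(Cd/\varepsilon)$ finds $\mathbb EH$ within $\varepsilon$ with probability $0.95$. It makes $O(\ell+\Lambda/\varepsilon)$ calls, whose total error is below $0.01$. ∎

### B.5 Proof of the main theorem

**Proof of Theorem 1.** Run Algorithm 2, applying Theorem 9 with $\Lambda=\beta+\varepsilon$. By Propositions 7 and 8, the output is within $3\varepsilon$ of $\log Z_f$ with probability at least $0.89$. Finding $z$ and $f(z)$ takes $O^*(1)$ global queries. The number of rounds is
$$O^*\big(\beta^{-k/2}+1+\beta/\varepsilon\big)=O^*\big(\varepsilon^{-k/(k+2)}\big).$$
A round or a global query costs $O(d)$ local queries, which proves the local bound.

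For the global bound, implement each round by Lemma 5 with $\eta=2^{-C\ell}$. In Lemma 6, measure the answers. With probability $0.99$, all are correct within $\delta/4$.

To implement $\mathsf R^{\pm1}$, compute the values coherently and clip each factor in (c) to $[-1,1]$. Then apply the resulting phase and reverse the computation. Accurate values determine $\omega_i$ within $C\sqrt{\ell\eta/\delta}$, because $\arccos$ is $\frac12$-Hölder. When all loads are small, $\sum_i\mathsf n_i\le101dp^6$. Each use therefore has additional error at most $d\,\ell^{O(1)}\sqrt{\eta/\delta}$. Since $\delta\ge2^{-O(\ell)}$, these errors sum to less than $0.01$ when $C$ is large. ∎

### B.6 The classical algorithm and the lower bounds

**Proof of Theorem 2, upper bound.** Find $z$ and $g$ by Lemmas 4 and 6. Put $r=\sum_Tr_T$, and let $\pi_t\propto e^{-g-tr}$ on $Q$. We have $\pi(Q)\ge1-\varepsilon/4$ and
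$$\log\int_Qe^{-f}=\log\int_Qe^{-g}-\int_0^1\mathbb E_{\pi_t}r\,dt.$$
Changing one coordinate changes $r$ by at most $C\delta$. The variance form of Lemma 3 gives $\operatorname{Var}_{\pi_t}r\le\sigma^2:=C\kappa d\delta^2$. In particular, $t\mapsto\mathbb E_{\pi_t}r$ is $\sigma^2$-Lipschitz.

Let $N=\lceil\sigma^2/\varepsilon^2\rceil$. Independently for each $j\in[N]$, draw $t_j$ uniformly from $[(j-1)/N,j/N]$, and then draw $X_j\sim\pi_{t_j}$. The average of the $r(X_j)$ is unbiased for the integral over $t$. Its variance is at most $\sigma^2/N+\sigma^4/N^3\le2\varepsilon^2$, so its error is at most $5\varepsilon$ with probability $0.92$.

By Lemma 3, $O^*(d)$ Gibbs updates from the uniform law produce each $X_j$ within total variation distance $1/(100N)$. By (1), a conditional potential varies by at most $1$ on each of $C\kappa B^2$ equal intervals. Rejection sampling from the corresponding step function implements an update with $O^*(1)$ local queries, except with negligible probability.

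The total cost is $O^*(d\delta^{-k/2}+d+d^2\delta^2/\varepsilon^2)$. Take $\delta=(\varepsilon^2/d)^{2/(k+4)}$. ∎

**Proof of Theorem 2, lower bounds.** Let $n$ be the largest even integer at most $d/k$, and take disjoint scopes $S_1,\dots,S_n$ of size $k$. Give each remaining coordinate a unary clause. For an even integer $u$, cut $[1,2]^k$ into $N=u^k$ equal cubes.

Let $\zeta_j\ge0$ be a fixed smooth bump, rescaled to the interior of cube $j$, with its height chosen so that
$$\int(e^{\zeta_j}-1)\,dN(0,\tfrac23I_k)=\mu:=cN^{-1-2/k}.$$
The Gaussian density is bounded below on $[1,2]^k$, so the heights are at most $Ccu^{-2}$. For small $c$, every $\nabla^2\zeta_j$ has operator norm at most $1/2$, and $\mu N\le1$.

For $\sigma\in\{0,1\}^{n\times N}$, define
$$f_\sigma(x)=\tfrac34\|x\|^2-\sum_{a,j}\sigma_{aj}\,\zeta_j(x_{S_a}).$$
This potential is $(k,1)$-local, has Hessian between $I$ and $2I$, and is minimized at the origin. A local query depends on at most one bit of $\sigma$, so it can be simulated with one classical or two quantum bit queries. If $|\sigma_a|$ is the weight of row $a$, then
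$$\log Z_{f_\sigma}=\log Z_{f_0}+\sum_a\log(1+\mu|\sigma_a|).$$
Changing one bit from $0$ to $1$ raises this quantity by an amount in $[\mu/2,\mu]$.

*Quantum algorithms.* Choose the largest admissible $N$ with $\mu>4\varepsilon$, so that $N=\Theta(\varepsilon^{-k/(k+2)})$. Consider arrays whose rows all have weight $N/2$ or $N/2+1$. Let $\mathcal X$ contain those with $n/2$ heavier rows, and $\mathcal Y$ those with $n/2+1$.

The value $\log Z$ is constant on each class, and the two values differ by more than $2\varepsilon$. Every array in either class is at Hamming distance one from at least $nN/4$ arrays in the other. Ambainis's theorem [Amb02] states that distinguishing two classes with at least $s$ such neighbors per element takes $\Omega(s)$ queries. This gives $\Omega(nN)$.

*Classical algorithms.* Choose the largest admissible $N$ with $\mu\sqrt{nN}\ge\varepsilon$, so that $N=\Theta((d/\varepsilon^2)^{k/(k+4)})$. Draw the bits independently, either all with mean $1/2$ or all with mean $1/2+100/\sqrt{nN}$. The second mean is below $3/4$ when $\varepsilon_0$ is small.

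By a monotone coupling, the two expectations of $\log Z$ differ by at least $50\mu\sqrt{nN}$. By the Efron–Stein inequality, both standard deviations are at most $\mu\sqrt{nN}/2$. An estimator therefore distinguishes the two cases with probability at least $0.65$. Each queried bit contributes $O(1/(nN))$ to the relative entropy between the transcripts, so Pinsker's inequality forces $\Omega(nN)$ queries.

Finally, $O(d)$ local queries simulate one global query, which gives both global lower bounds. ∎
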